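# A Formalism, an Optimal Method and an Impossibility Theorem for Zero-Shot Coordination without Tie-Breaking

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-shot coordination asks for a learning algorithm whose independently trained agents play well together. Other-play with tie-breaking is optimal when all parties hold the same exact model, but it rests on an arbitrary agreement. Treutlein et al. (2021) therefore proposed forbidding shared random seeds and other implementation details, and asked whether a "Goldilocks" concept could give maximal coordination without tie-breaks. We introduce the *seed-free coordination problem*, in which each party learns the rewards from its own samples and algorithms are judged by worst-case cross-play, and we answer the question in this setting.

For every Dec-POMDP with unknown nonnegative returns on a set of histories, we determine exactly the fraction of the optimum that can be guaranteed. One label-free method attains it in all cases. The fraction is 1 for problems that are in effect turn-based with perfect information, and at most 3/4 otherwise.

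For general reward parametrizations, no optimal method exists. With two agents, one round and two unknown parameters, every general-purpose program is almost as bad as ignoring its data on some problem family where optimal coordination is possible. The number of samples needed exceeds every computable function of the size of the game. With a shared seed, it does not depend on the size at all.

## 1 Introduction

*Self-play* (SP) trains all agents of a cooperative task together. Different SP runs often settle on different conventions, so agents taken from different runs do poorly in *cross-play* (XP). The *zero-shot coordination* (ZSC) problem of Hu et al. (2020) is to find one general-purpose algorithm that several parties, called *principals*, can run separately to obtain compatible agents.

Treutlein et al. (2021) formalized ZSC for principals who know the problem exactly but label it differently. They proved that *other-play* (OP) becomes optimal once the principals agree on a tie-breaking function. Since that agreement is arbitrary, they left two issues open. One is to formalize ZSC without shared implementation details. The other is whether some "Goldilocks" symmetry concept makes tie-breaks unnecessary and still permits as much coordination as possible.

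Our starting point is that tie-breaking stops working when principals learn from their own data. Suppose two agents must pull the same one of two levers, whose rewards are unknown. A good algorithm picks each lever when that lever is clearly better. Its choice probabilities vary continuously with the rewards. For some rewards, the first agent therefore picks each lever with probability 1/2, and XP fails half the time. A tie-breaking rule only moves this point. On the other hand, nothing is lost if the second agent can watch the first. The cost of ties depends on what the agents can observe and do.

Our first contribution is the *seed-free coordination* (SFC) problem, which makes this precise (Section 4.1).

Second, we solve the SFC problem for all Dec-POMDP dynamics when each history's return is a separate unknown. The optimal guarantee is given by an entropy formula (Section 4.2). We also classify the problems in which nothing is lost (Section 4.3).

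Third, we give a method that attains the guarantee: imitate a population of SP policies, weighting episodes by their return (Section 5).

Fourth, we show that no general-purpose algorithm is optimal, or even approximately optimal, once rewards may share parameters (Section 6). In the SFC problem, this answers the Goldilocks question negatively, even if a concept only has to match other methods that avoid tie-breaks.

The main text explains the results informally. Formal statements and complete proofs are in Appendices A–D.

## 2 Related work

**Zero-shot coordination.** Several methods try to avoid ties. Off-belief learning (Hu et al., 2021) has a unique solution, which need not be optimal. Muglich et al. (2025) enlarge the symmetry group used by OP. Forkel et al. (2025) prove that strong entropy regularization gives a unique limit policy, and show that it can miss the best symmetric policy. Wolski et al. (2026) study independent implementations empirically. These works analyze particular methods, whereas our bounds cover all seed-free algorithms.

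The closest model is that of Anwar et al. (2024), whose principals see noisy copies of a problem drawn from a common prior. With a prior, a shared seed has no value, since the best seed can be fixed in advance. We study the worst case.

**Replicability.** Impagliazzo et al. (2022) use shared randomness to make runs on independent data return identical outputs. Lemma 17 uses their idea of randomized rounding. Dixon et al. (2023) and Chase et al. (2023) use fixed-point theorems to limit such agreement without shared randomness. The lever example is an instance of their argument. Policies need not be identical to be compatible, however, and our results depend on this difference.

**Distributed computing.** Gafni and Koutsoupias (1999) and Herlihy and Rajsbaum (1997) prove that solvability of asynchronous tasks is undecidable, by encoding whether a loop can be contracted. We take this idea from them. Our construction realizes it in a fault-free two-agent matrix game, and it gives bounds on expected return and sample size.

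**Information theory and planning.** The entropies in our formula are graph entropies (Körner, 1973), in the form given by Csiszár et al. (1990). Körner et al. (1992) characterize when the entropies of two graphs add up. The tree decomposition in Appendix C is of the kind studied by Gallai (1967) and Gurvich (2009). Return-weighted imitation and its analysis by Jensen's inequality go back to Dayan and Hinton (1997), and Kumar and Zilberstein (2010) apply it to Dec-POMDPs. To our knowledge, its minimax optimality for coordination and the link between ZSC and graph entropy are new.

## 3 Background

**Dec-POMDPs.** There are agents $i=1,\dots,N$, finite sets of states, actions and observations, and time steps $t=0,\dots,T$. Agent $i$ chooses $a_{i,t}\in\mathcal A_i$ based on its *local history* $\tau_{i,t}$ of past actions and observations. We write $\Pi_i^0$ for its deterministic local policies and $\Pi^0=\prod_i\Pi_i^0$. The set of distributions on a finite set $Z$ is $\Delta(Z)$.

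A *history* $h$ lists all states, observations and actions of an episode. Let $c(h)$ be the product of its initial, transition and observation probabilities, and let $\mathcal H=\{h:c(h)>0\}$. We allow the common return $R(h)$ to be any function of the history. This is an ordinary Dec-POMDP if the state records the history.

A deterministic policy is *consistent* with $h$ if it takes the actions that $h$ prescribes. For $p_i\in\Delta(\Pi_i^0)$, let $x_i(h)$ be the probability that a policy drawn from $p_i$ is consistent with $h$. Independent draws have expected return

$$J(p)=\sum_{h\in\mathcal H}c(h)R(h)\prod_i x_i(h).$$

By Kuhn's (1953) theorem, the possible functions $x_i$ are exactly the products $\prod_t\pi_i(a_{i,t}\mid\tau_{i,t})$ for stochastic local policies $\pi_i$. We identify $\pi_i$ with the distribution that samples an action independently for each local history.

A *population* is a distribution over $\Pi^0$. We represent it by the probabilities $q(h)$ that a sampled joint policy is consistent with $h$, and write $Q$ for the polytope of these vectors. The optimal return is

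$$V=\max_{q\in Q}\sum_h c(h)R(h)q(h).$$

**Other-play.** OP maximizes the expected return after each agent's policy has been transformed by an independent random automorphism of the Dec-POMDP. With an exact model, OP with tie-breaking attains the maximal OP value in XP (Treutlein et al., 2021). That value is at most $V$, with equality if there are no nontrivial automorphisms.

## 4 Formalism and analysis of seed-free coordination

### 4.1 The SFC problem

**Definition 1 (Problem family).** A *family* consists of Dec-POMDP dynamics, a compact convex set $\Theta\subseteq[-1,1]^d$, and returns $R_\theta(h)$ that are affine in $\theta\in\Theta$. We write $J_\theta$ and $V(\theta)$ for the expected and optimal returns. A *sample* is a vector of $d$ independent random signs with mean $\theta$.

**Definition 2 (Seed-free coordination problem).** A *seed-free algorithm* receives a description of the family and may draw samples and private random numbers. For every $\theta$, it halts with probability one and outputs a deterministic joint policy. Each principal $i$ runs it independently and keeps agent $i$. Let $U(\theta)$ be the expected XP return. The *SFC problem* is to minimize the *regret*

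$$\max_{\theta\in\Theta}\big(V(\theta)-U(\theta)\big),$$

or, when $V>0$, to maximize the *ratio* $\min_{\theta\in\Theta}U(\theta)/V(\theta)$.

There is no limit on samples or computation. An algorithm may use any symmetry concept, regularizer or hard-coded hash function. Our negative results hold even if the principals share labels and use different algorithms. Our positive results hold even if each receives a privately relabeled description.

A *rule* is a continuous map $p:\Theta\to\prod_i\Delta(\Pi_i^0)$. Every seed-free algorithm behaves in XP like a rule, and every rule can be approximated by such an algorithm (Lemma 11).

This gives a precise meaning to doing without tie-breaks. A tie-break is a jump from one convention to another, and a rule has no jumps. It also shows that sharing code adds nothing once seeds are private. Principals need only agree on a rule, and all sufficiently accurate implementations of it have nearly the same XP return.

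### 4.2 The price of not sharing a seed

Let $W\subseteq\mathcal H$ be a nonempty set of histories that may be rewarded. The *tabular family* on $W$ has $\Theta=\Delta(W)\subseteq\mathbb R^{\mathcal H}$ and $R_\theta(h)=\theta_h$. Up to scaling, it contains all nonzero nonnegative returns supported on $W$.

**Definition 3 (Coordination defect).** For $\nu\in\Delta(\mathcal H)$, let

$$H_i(\nu)=\min_{x_i}\mathbb E_{h\sim\nu}[-\log x_i(h)],\qquad H_0(\nu)=\min_{q\in Q}\mathbb E_{h\sim\nu}[-\log q(h)].$$

The *defect* of $\nu$ and the *defect* of $W$ are

$$\delta(\nu)=\sum_{i=1}^N H_i(\nu)-H_0(\nu),\qquad \Lambda(W)=\sup_{\nu\in\Delta(W)}\delta(\nu).$$

By Gibbs' inequality, $H_i(\nu)$ is the sum over $t$ of the conditional entropies of $a_{i,t}$ given $\tau_{i,t}$ under $\nu$. The defect measures how much better a population explains $\nu$ than independent agents can. It is nonnegative because $\prod_i x_i\in Q$.

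**Theorem 4 (Informal).** *For all dynamics and all $W$, the optimal ratio in the tabular family on $W$ is exactly $e^{-\Lambda(W)}$.*

The value is unchanged if we compare with the maximal OP value in place of $V$ (Remark 13).

For example, let $N$ agents choose among $k$ levers, and let $W$ be the outcomes in which all agree. Then $\delta(\nu)$ is $N-1$ times the entropy of $\nu$, so the ratio is $k^{-(N-1)}$.

For two agents, $H_0\ge\max(H_1,H_2)$, so $\delta\le\min(H_1,H_2)$. If one agent makes only one choice among $k$ actions per episode, the ratio is thus at least $1/k$. This holds however many observations there are, although the number of tied conventions can be exponential in that number.

### 4.3 Ties are harmless only in turn-based problems

Two histories *conflict for agent $i$* if that agent reaches the same local history in both and then takes different actions.

**Definition 5 (Turn-based sets).** The set $W$ is *turn-based* if it is the leaf set of a rooted tree whose internal nodes each belong to an agent or to chance, with the following property. Two leaves conflict for agent $i$ if and only if their last common ancestor belongs to $i$.

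On such a set, the agents face the same constraints as in a perfect-information game with one mover at a time.

**Theorem 6 (Informal).** *The optimal ratio is 1 if $W$ is turn-based, and at most $3/4$ otherwise. The constant $3/4$ is attained.*

Ties can be costly even without simultaneous moves. Consider a simplified version of the signaling game of Hu et al. (2021). A sender sees a cat or a dog and switches a light on or off, and a receiver sees the light and names the pet. If $W$ contains the four histories with a correct guess, the uniform distribution has defect $\log 2$ and the ratio is $1/2$. If one of the four is removed, the ratio is $3/4$.

## 5 Population cloning

**Definition 7 (Population cloning).** Fix $\alpha,\beta>0$. Given $\theta\in\Delta(\mathcal H)$:

1. Let $q_\theta$ be the population that gives $\pi\in\Pi^0$ probability proportional to $e^{\beta J_\theta(\pi)}$.
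2. Weight its episodes by their returns: $\nu_\theta(h)\propto c(h)\theta_h q_\theta(h)$.
3. Let each agent imitate its own part of these episodes:

$$\pi_i(a\mid\tau)=\frac{\nu_\theta(\tau,a)+\alpha}{\nu_\theta(\tau)+\alpha|\mathcal A_i|}.$$

Here $\nu_\theta(\tau)$ is the probability that agent $i$ reaches $\tau$, and $\nu_\theta(\tau,a)$ is the probability that it also plays $a$ there. Each step is continuous in $\theta$ and commutes with relabelings. Each principal applies the method to its own estimate of $\theta$.

**Theorem 8 (Informal).** *For large $\beta$, small $\alpha$ and enough samples, population cloning approaches the optimal ratio simultaneously for all $W$.*

The method needs to know neither $W$ nor the symmetries. For tabular families, it is thus a Goldilocks method in the worst-case sense: it breaks no ties, and no seed-free algorithm has a better ratio.

## 6 No general-purpose algorithm is optimal in the SFC problem

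One might hope for a similar method for all families. The following games show that there is none.

**Example 9 (Loop game).** Let $X$ be a finite simplicial complex of dimension at most two, with at least five vertices and a distinguished cycle $\gamma$ of four edges. Let $\psi$ map the vertices of $\gamma$, in order, to $e_1,e_2,-e_1,-e_2\in\mathbb R^2$, and map all other vertices to $0$.

Agent 1 picks a vertex $v$, and agent 2 simultaneously picks a simplex $F$. For $\theta\in\Theta=[-1,1]^2$, the reward is $\langle\theta,\psi(v)\rangle$ if $v\in F$. Pairs with $v\notin F$ receive known, pairwise distinct rational penalties in $[-5,-4]$.

Here $V(\theta)=\|\theta\|_\infty$. The agents have different numbers of actions, and each action is identified by the penalties in its row or column. Hence principals can recover common labels, there are no nontrivial automorphisms, and OP with tie-breaking attains $V(\theta)$ when given the exact model. Ignoring all samples and meeting at a fixed vertex outside $\gamma$ gives regret 1.

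As $\theta$ circles the origin, the best meeting point travels once around $\gamma$. Near the origin, all meeting points are almost tied. A rule can pass through this tie without miscoordination exactly when $\gamma$ can be contracted to a point in $X$. That property is undecidable.

**Theorem 10 (Informal).** *The optimal regret of a loop game is either 0 or 1, and it is undecidable which. Among the games with optimal regret 0:*

- *every general-purpose program has regret arbitrarily close to 1 on some of them;*
- *no computable function of the game's size bounds the number of samples needed for regret $0.99$.*

*With a shared seed, $O(\varepsilon^{-4})$ samples give regret $\varepsilon$ in every loop game.*

The first item applies to OP under any symmetry concept, provided the resulting method is a program that learns from samples and halts. The second applies even to algorithms designed for a single game.

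## 7 Open issues

Our results concern the worst case over a family. The hard rewards depend on the algorithm and may be rare under a given prior. A worst-case optimal method also need not be best on each instance. In the game of Hu et al. (2020) with nine levers worth 1 and one worth 0.9, population cloning earns about $1/9$, while OP earns $0.9$. Theorem 4 says that every seed-free algorithm earns at most a tenth of the optimum for some rewards on those ten levers.

Our answer to the Goldilocks question is also specific to learning from samples. It does not cover concepts that require exact equality tests between unknown real rewards. Finally, principals using population cloning must agree on $\beta$, and we make no claim that its first step is computationally efficient.

## 8 Conclusion and future work

We formalized ZSC without shared seeds. For tabular returns, we found the exact optimal guarantee, a method attaining it, and all problems in which ties cost nothing. For general families, we showed that no general-purpose program approximates the optimal guarantee.

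It remains to identify further reward classes that admit a computable optimal method, and to determine how the guarantee improves when principals may share a few random bits.

# Appendix

Appendix A relates algorithms to rules. Appendix B proves Theorems 4 and 8, Appendix C proves Theorem 6, and Appendix D proves Theorem 10. We write $z_+=\max(z,0)$, and TV denotes total variation distance.

## A Seed-free algorithms are equivalent to rules

**Lemma 11.**

(i) *If each principal uses a seed-free algorithm, the laws $p_i(\theta)$ of their local policies form a rule, and $U(\theta)=J_\theta(p(\theta))$. If principal $i$ draws at most $m$ samples, then*

$$\mathrm{TV}(p_i(\theta),p_i(\theta'))\le \tfrac m2\|\theta-\theta'\|_1 .$$

(ii) *For every rule $p$ and $\varepsilon>0$, some seed-free algorithm with a fixed number of samples satisfies $|U(\theta)-J_\theta(p(\theta))|\le\varepsilon$ for all $\theta$. If the rule commutes with relabelings, the algorithm needs no shared labels.*

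*Proof.* (i) The probability of returning a given local policy after at most $m$ samples is a polynomial in $\theta$. Each coordinate of $p_i$ is an increasing limit of such polynomials, so it is lower semicontinuous. The finitely many coordinates sum to one, so each is also upper semicontinuous. The formula for $U$ follows from independence of the runs. For the TV bound, couple signs with means $\theta_j$ and $\theta_j'$ so that they differ with probability $|\theta_j-\theta_j'|/2$.

(ii) Draw $m$ samples, let $\hat\theta$ be the Euclidean projection of their mean onto $\Theta$, and sample the policy from $p(\hat\theta)$. We have $\mathbb E\|\hat\theta-\theta\|_2^2\le d/m$. Since $p$ is uniformly continuous, $\mathbb E\,p_i(\hat\theta)\to p_i(\theta)$ uniformly in $\theta$. The returns therefore converge uniformly. Averaging and projecting commute with relabelings. ∎

## B Population cloning is optimal in tabular families

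**Theorem 12.** *Fix any Dec-POMDP dynamics.*

(i) *For every nonempty $W\subseteq\mathcal H$, every profile of seed-free algorithms has ratio at most $e^{-\Lambda(W)}$ in the tabular family on $W$.*

(ii) *For every $\varepsilon>0$, population cloning with suitable $\alpha$, $\beta$ and sample size has ratio at least $e^{-\Lambda(W)}-\varepsilon$ for all $W$ simultaneously, without shared labels.*

*Proof.* (i) Let $p$ be the rule from Lemma 11, and let $\mu_\theta(h)=\prod_i x_i(h)$ under $p(\theta)$. Fix $\nu\in\Delta(W)$ with support $W'$, and let $q\in Q$ attain $H_0(\nu)$. Every history is consistent with some deterministic policy, so $H_0(\nu)$ is finite and $q>0$ on $W'$.

Map each $\theta\in\Delta(W')$ to the set of distributions supported on

$$\operatorname*{arg\,min}_{h\in W'}\ \mu_\theta(h)/q(h).$$

This correspondence has nonempty convex values. It has a closed graph because $\mu_\theta$ is continuous. By Kakutani's fixed-point theorem, some $\theta$ is supported on its own set of minimizers. Let $\lambda$ be the minimum at this $\theta$. Then

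$$U(\theta)=\sum_h c(h)\theta_h\mu_\theta(h)=\lambda\sum_h c(h)\theta_h q(h)\le\lambda V(\theta).$$

If $\lambda>0$, bounding a minimum by an average gives

$$\log\lambda\le\mathbb E_\nu\Big[\sum_i\log x_i(h)-\log q(h)\Big]\le-\sum_iH_i(\nu)+H_0(\nu).$$

So $\lambda\le e^{-\delta(\nu)}$, which also holds if $\lambda=0$. Since $\nu$ was arbitrary, (i) follows.

(ii) Let $v_0=\min_h c(h)/|\mathcal H|>0$. For all $\theta\in\Delta(\mathcal H)$, we have $V(\theta)\ge\max_h c(h)\theta_h\ge v_0$.

Fix $\theta$, write $q=q_\theta$ and $\nu=\nu_\theta$, and let $Z=\sum_h c(h)\theta_h q(h)$ be the population's expected return. Since $q>0$, we have $Z>0$, so population cloning is a well-defined rule $p$.

The population's entropy is $\log\sum_\pi e^{\beta J_\theta(\pi)}-\beta Z$. This is at least $\beta V(\theta)-\beta Z$ and at most $\log|\Pi^0|$. Hence

$$Z\ge V(\theta)-\beta^{-1}\log|\Pi^0|. \tag{1}$$

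Let $x_i$ belong to the cloned policy $\pi_i$. Summing over pairs with $\nu(\tau,a)>0$,

$$\mathbb E_\nu[-\log x_i]-H_i(\nu)=\sum_{\tau,a}\nu(\tau,a)\log\frac{\nu(\tau,a)/\nu(\tau)}{\pi_i(a\mid\tau)}\le\sum_\tau\nu(\tau)\log\Big(1+\frac{\alpha|\mathcal A_i|}{\nu(\tau)}\Big).$$

Each term of the last sum is at most $\alpha|\mathcal A_i|$. If $M$ is the number of triples consisting of an agent, a local history and an action, then

$$\sum_i\mathbb E_\nu[-\log x_i]\le\sum_iH_i(\nu)+\alpha M. \tag{2}$$

Using Jensen's inequality, (2), and $\mathbb E_\nu[-\log q]\ge H_0(\nu)$, we obtain

$$\frac{J_\theta(p(\theta))}{Z}=\mathbb E_\nu\Big[\frac{\prod_i x_i}{q}\Big]\ge\exp\mathbb E_\nu\Big[\sum_i\log x_i-\log q\Big]\ge e^{-\delta(\nu)-\alpha M}.$$

If $\theta\in\Delta(W)$, then $\nu\in\Delta(W)$. For $\beta>\log|\Pi^0|/v_0$, (1) now gives

$$\frac{J_\theta(p(\theta))}{V(\theta)}\ge e^{-\Lambda(W)}e^{-\alpha M}\Big(1-\frac{\log|\Pi^0|}{\beta v_0}\Big).$$

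Choose $\alpha$ and $\beta$ so that the last two factors have product at least $1-\varepsilon/2$. Then apply Lemma 11(ii) on $\Delta(\mathcal H)$ with accuracy $\varepsilon v_0/2$. None of these choices depends on $W$. ∎

**Remark 13 (The OP value as benchmark).** Suppose the numbers $\theta_h$, $h\in W$, are positive and distinct. Automorphisms preserve feasibility and returns, so they fix every history in $W$. If a deterministic joint policy is consistent with $h\in W$, so are all its images under automorphisms, and so is every combination of their local policies. The maximal OP value is therefore $V(\theta)$.

Such $\theta$ are dense in $\Delta(W)$, the functions $U$ and $V$ are continuous, and the OP value never exceeds $V$. Hence the infimum of the ratio is the same for both benchmarks.

## C Characterization of problems in which ties are harmless

We use two facts that follow directly from the definition of a conflict. A set of histories is consistent with one deterministic policy of agent $i$ if and only if no two of them conflict for $i$. If $h$ and $h'$ conflict for $i$, then $x_i(h)+x_i(h')\le1$.

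**Theorem 14.** *If $W$ is turn-based, then $\Lambda(W)=0$. Otherwise $\Lambda(W)\ge\log(4/3)$, and equality is possible.*

*Proof.* **Step 1: Turn-based sets have no defect.** Fix $\nu\in\Delta(W)$ and restrict the tree to its support. Give each edge the conditional probability under $\nu$ of the child given the parent. Write $\nu(h)=y(h)z(h)$, where $y(h)$ collects the factors at agents' nodes and $z(h)$ those at chance nodes.

Let agent $i$ choose a child independently at each of its nodes, with these probabilities. The leaves that follow all its choices have no conflict for $i$, so some local policy is consistent with all of them. This defines $x_i$ with $\prod_i x_i\ge y$. Thus $\sum_iH_i(\nu)\le\mathbb E_\nu[-\log y]$.

The leaves consistent with a deterministic joint policy use at most one child of each agent's node. By induction on the tree, their values $z(h)$ sum to at most 1. Hence every $q\in Q$ satisfies $\mathbb E_\nu[q/y]=\sum_h z(h)q(h)\le1$. Jensen's inequality gives $H_0(\nu)\ge\mathbb E_\nu[-\log y]$. So $\delta(\nu)=0$.

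**Step 2: Small obstructions.** Suppose two histories conflict for two different agents. Under the uniform distribution on this pair, both agents have $H_i\ge\log2$, while $H_0\le\log2$. Then $\Lambda(W)\ge\log2$.

Otherwise, color each pair in $W$ by the agent for which it conflicts, or by "chance" if there is none. Suppose the pairs of some triple have three different colors, and let $\nu$ be uniform on the triple. Each agent among the colors has $H_i(\nu)\ge\frac23\log2$.

- If all three colors are agents, a population with $q\ge1/3$ on the triple gives $H_0(\nu)\le\log3$.
- If one color is chance, one joint policy is consistent with two of the histories. Give it weight $2/3$, and give weight $1/3$ to a policy consistent with the third. Then $H_0(\nu)\le\log3-\frac23\log2$.

In both cases, $\delta(\nu)\ge2\log2-\log3=\log(4/3)$.

**Step 3: Without these obstructions, $W$ is turn-based.** We use induction on $|W|$, noting that subsets of $W$ have no obstructions either. If there are no conflicts, a single chance node suffices.

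Otherwise, choose a conflict at the earliest possible time, say at the local history $\tau$ of agent $i$. Let $W_\tau$ be the histories in $W$ in which $i$ reaches $\tau$. Split $W_\tau$ into blocks by the action taken there. There are at least two blocks, and pairs from different blocks have color $i$. By induction each block has a tree. Joining these trees under a root that belongs to $i$ gives a tree for $W_\tau$.

Let $h\in W\setminus W_\tau$. It cannot conflict for $i$ with a member of $W_\tau$, because that conflict would occur at a proper prefix of $\tau$. Take $h',h''\in W_\tau$ in different blocks. The triple $h,h',h''$ does not have three different colors, so the pairs $\{h,h'\}$ and $\{h,h''\}$ have the same color. It follows that $h$ has the same color with every member of $W_\tau$.

Now replace $W_\tau$ by one of its members. The resulting set is smaller than $W$, so it has a tree. Substituting the tree of $W_\tau$ for that member's leaf gives a tree for $W$.

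**Step 4: Sharpness.** In the signaling game of Section 4.3, let $W$ consist of the correct-guess histories (cat, on), (cat, off) and (dog, on), with idle agents taking a fixed action. The first history conflicts with the second for the sender and with the third for the receiver. So on $W$, every $q\in Q$ is at most $(t,1-t,1-t)$ for some $t\in[0,1]$.

Choose $u\in[0,1]$ with $u^2/(u^2+1-u)=t$. Let the sender play "on" with probability $u$ for a cat, and always for a dog. Let the receiver guess "cat" with probability $u$ after "on", and always after "off". On $W$,

$$x_1x_2=(u^2,\,1-u,\,1-u)=(u^2+1-u)\,(t,\,1-t,\,1-t)\ge\tfrac34\,q.$$

Taking $q$ to attain $H_0(\nu)$ shows that $\delta(\nu)\le\log(4/3)$ for every $\nu\in\Delta(W)$. Step 2 gives equality for the uniform distribution. ∎

## D No general-purpose algorithm is optimal in loop games

We identify the points of $X$ with the probability vectors on its vertices whose support is a simplex. A loop game is *contractible* if $\gamma$ is null-homotopic in $X$. As explained in Section 6, principals can recover common labels in a loop game, so we assume that they share labels.

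### D.1 Learning anything requires contracting the loop

For even $n$, divide $\Theta=[-1,1]^2$ into $n^2$ equal square cells. An *$n$-filling* labels the grid points by vertices of $X$ so that:

- the labels of the corners of each cell lie in a common simplex;
- each boundary grid point $\theta$ has a label $v$ with $\langle\theta,\psi(v)\rangle>0$.

For a given $n$, exhaustive search decides whether an $n$-filling exists.

**Lemma 15.** *Let $0<\varepsilon<1$.*

(i) *If an $n$-filling exists, the game is contractible.*

(ii) *If a profile of seed-free algorithms has regret at most $1-\varepsilon$, then an $n$-filling exists for all sufficiently large even $n$. If each principal draws at most $m$ samples, every even $n>18m/\varepsilon$ works.*

*Proof.* (i) Split each cell into two triangles and extend the labeling linearly. This gives a continuous map $f:\Theta\to X$.

Since $n$ is even, each boundary edge of the grid lies in a closed quadrant. By the boundary condition, both its labels are endpoints of the edge of $\gamma$ that $\psi$ maps into that quadrant. So $f$ maps $\partial\Theta$ into $\gamma$.

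Extend $\psi$ linearly to a homeomorphism from $\gamma$ onto the unit circle of the $\ell_1$ norm. For $\theta\in\partial\Theta$, the nonzero vectors $\theta$ and $\psi(f(\theta))$ share a closed quadrant, so the segment between them avoids $0$. Hence $f|_{\partial\Theta}$ winds once around $\gamma$. It extends over $\Theta$, so $\gamma$ is null-homotopic.

(ii) Let $p$ be the rule from Lemma 11, and let $\eta(\theta)$ be the probability that $v\notin F$. For each vertex $v$, define

$$g_v(\theta)=p_1(\theta)(v)-\eta(\theta).$$

Averaging over agent 2's action shows that some simplex $F_\theta$ has $p_1(\theta)$-mass at least $1-\eta(\theta)$. Therefore

$$g_v(\theta)>0\quad\Longrightarrow\quad v\in F_\theta. \tag{3}$$

Since $V\ge0$, we have $U\le V-4\eta$, and so $4\eta\le1-\varepsilon$ everywhere. The simplex $F_\theta$ has at most three vertices. One of them thus satisfies

$$g_v(\theta)\ge\frac{1-\eta}{3}-\eta\ge\frac\varepsilon3.$$

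Label each interior grid point by such a vertex.

On $\partial\Theta$ we have $V=1$, so

$$\varepsilon\le U(\theta)\le\sum_{v:\,\langle\theta,\psi(v)\rangle>0}p_1(\theta)(v)-4\eta(\theta).$$

The sum has at most two terms. One of its vertices has mass at least $\varepsilon/2+2\eta(\theta)$, and hence $g_v(\theta)\ge\varepsilon/2$. Label each boundary grid point by such a vertex.

By uniform continuity, for large $n$ each $p_i$ varies by less than $\varepsilon/9$ in TV within every cell. With at most $m$ samples, Lemma 11 bounds this variation by $2m/n$, so $n>18m/\varepsilon$ suffices. Within a cell, $\eta$ then varies by less than $2\varepsilon/9$, and each $g_v$ by less than $\varepsilon/3$.

At any point $\theta$ of a cell, all four corner labels therefore have $g_v(\theta)>0$. By (3), they lie in a common simplex. ∎

### D.2 Contracting the loop or sharing a seed suffices

**Lemma 16.** *In a contractible loop game, seed-free algorithms achieve arbitrarily small regret.*

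*Proof.* Let $0<\varepsilon<1$. By Lemma 11(ii), it suffices to find a rule with regret at most $\varepsilon$.

For $\|\theta\|_\infty\ge\varepsilon/2$, define a probability vector on the four vertices of $\gamma$ by

$$f_v(\theta)\propto\big(\langle\theta,\psi(v)\rangle-\|\theta\|_\infty+\varepsilon/2\big)_+ .$$

A best vertex has positive weight. Every vertex with positive weight has reward greater than $V(\theta)-\varepsilon/2\ge0$, so two opposite vertices never both have positive weight. Thus $f$ is a continuous map into $\gamma$.

On the square $\|\theta\|_\infty=\varepsilon/2$, the map $f$ is a loop in $\gamma$, which is null-homotopic in $X$. So $f$ extends continuously to a map $\Theta\to X$.

Let agent 1 choose $v$ with probability proportional to $(f_v(\theta)-1/4)_+$. This is well defined because some coordinate of $f(\theta)$ is at least $1/3$. Let agent 2 draw $t$ uniformly from $(0,1/4)$ and choose the simplex $F=\{v:f_v(\theta)>t\}$. Both action distributions are continuous in $\theta$, and $v\in F$ always holds.

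Outside the small square, the regret is at most $\varepsilon/2$. Inside it, $V\le\varepsilon/2$ and the reward is at least $-\varepsilon/2$. ∎

**Lemma 17.** *With a shared seed, $O(\varepsilon^{-4})$ samples give regret at most $\varepsilon$ in every loop game. The implied constant is absolute.*

*Proof.* Let $Y\sim\mathcal N(0,\varepsilon^2I_2)$ be shared. Principal $i$ averages $m$ samples to get $\hat\theta_i$ and finds the vertex $v_i$ of $\gamma$ that maximizes $\langle\hat\theta_i+Y,\psi(v)\rangle$. Agent 1 plays $v_1$, and agent 2 plays $\{v_2\}$.

The vertex $v_i$ is determined by the signs of the two diagonal coordinates of $\hat\theta_i+Y$. Each diagonal coordinate of $Y$ has density $O(1/\varepsilon)$, and $\mathbb E\|\hat\theta_1-\hat\theta_2\|_2=O(m^{-1/2})$. So $v_1\ne v_2$ has probability $O(\varepsilon^{-1}m^{-1/2})$, and this event costs at most 6.

The expected suboptimality of $v_1$ is at most $2\,\mathbb E\|\hat\theta_1+Y-\theta\|_\infty=O(\varepsilon+m^{-1/2})$. Take $m=\lceil\varepsilon^{-4}\rceil$ and rescale $\varepsilon$. ∎

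### D.3 Proof of the impossibility theorem

We use the theorem of Novikov (1955) and Boone (1959): there is a finitely presented group for which no algorithm decides whether a given word in the generators equals the identity.

Fix a triangulation of the presentation complex of this group. It is a finite two-dimensional complex with this fundamental group. Given a word, attach a triangulated cylinder along an edge loop representing the word, so that the free end of the cylinder is a cycle $\gamma$ of four edges. The resulting complex $X$ is computable from the word. It deformation retracts onto the presentation complex, and $\gamma$ is null-homotopic if and only if the word is the identity. Hence contractibility of loop games is undecidable.

**Theorem 18.** *Fix $0<\varepsilon<1$.*

(i) *The infimum of the regret over seed-free algorithms is 0 for contractible loop games and 1 for all others. It is undecidable which case holds.*

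(ii) *There is no computable function $b$ such that every contractible loop game with description length $L$ has a profile of seed-free algorithms that each use at most $b(L)$ samples and achieve regret at most $1-\varepsilon$.*

(iii) *Suppose each principal uses a probabilistic Turing machine that is a seed-free algorithm on every loop game. Then the regret exceeds $1-\varepsilon$ on some contractible loop game.*

*Proof.* By decreasing $\varepsilon$, we may assume that it is rational.

(i) The contractible case is Lemma 16. In the other case, Lemma 15 excludes regret below 1, and meeting at a fixed vertex outside $\gamma$ attains 1. Undecidability was shown above.

(ii) Suppose $b$ exists. Given a loop game of description length $L$, compute an even $n>18\,b(L)/\varepsilon$ and search for an $n$-filling. By Lemma 15, one exists if and only if the game is contractible. This decides contractibility, a contradiction.

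(iii) Suppose the regret is at most $1-\varepsilon$ on every contractible game. Given any loop game, the probability that a principal's machine halts within $m$ steps is a polynomial in $\theta$ with computable rational coefficients. These polynomials increase pointwise to 1 on $\Theta$. By Dini's theorem, they converge uniformly.

Whether a rational polynomial inequality holds throughout a square is decidable (Tarski, 1951). We can therefore compute an $m$ such that, for every $\theta$, each machine halts within $m$ steps with probability at least $1-\varepsilon/24$.

Stop both machines after $m$ steps, using a fixed default action if they have not halted. The resulting algorithms draw at most $m$ samples. Rewards lie in $[-5,1]$, so the XP return changes by at most $6\cdot2\cdot\varepsilon/24=\varepsilon/2$. If the game is contractible, the stopped machines thus have regret at most $1-\varepsilon/2$.

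Choose an even $n>36m/\varepsilon$. By Lemma 15, the game is contractible if and only if it has an $n$-filling. This again decides contractibility, a contradiction. ∎
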